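# Joint Capture of Cross-Time Rules using Box Embeddings

Claude

*Autonomous unpublished manuscript*

## Abstract

A cross-time rule links facts that hold at different time stamps of a temporal knowledge graph. The box embedding model BoxTE is known to capture hierarchy, inversion, intersection, and mutual exclusion rules of this kind one at a time. In this paper, we ask which *sets* of such rules it captures. We give an exact combinatorial criterion for hierarchy and mutual exclusion. In general, the question is solvable in polynomial time without intersection rules, and NP-complete with them. For every fixed number $k\ge 1$ of embeddings per time stamp, it is complete for the existential theory of the reals, already for hierarchy rules. Finally, if some rules recur at every time step, it is undecidable whether BoxTE captures a rule set on every finite horizon. This holds although the rules involve no composition and the dimension may grow with the horizon.

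## 1 Introduction

A *temporal knowledge graph* records facts $r(h,t|\tau)$, stating that relation $r$ links the entities $h$ and $t$ at time $\tau$. Embedding models predict the missing facts of such a graph, and they are commonly compared by the *inference patterns* they can capture. Capturing a pattern means enforcing it without enforcing anything that does not follow from it.

BoxTE (Messner, Abboud, and Ceylan 2022) brought this analysis to patterns that run *across time*. It represents each relation by boxes that are translated as time passes, and it builds all translations at a time stamp from $k$ shared vectors. Messner et al. show that $k=1$ suffices to fit any set of facts. They also show that a cross-time hierarchy, inversion, intersection, or mutual exclusion rule can be captured.

However, applications involve many rules at once. In the static model BoxE (Abboud et al. 2020), every finite set of hierarchy and intersection rules is captured. That argument does not transfer to BoxTE, for two reasons. A moving box keeps its size, and the movements of different relations share parameters. Both features couple rules that are logically unrelated.

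In this paper, we determine what this coupling costs. We first characterize the capturable sets of hierarchy and mutual exclusion rules. We then classify the complexity of joint capture for every combination of the four patterns that includes hierarchy, both when $k$ is free and when it is fixed. Our main result is that moving boxes can be forced to simulate a counter machine, which makes joint capture undecidable once rules may recur. Table 1 summarizes the results. None of them restricts the dimension.

| | Without intersection | With intersection |
|---|---|---|
| Finite rule set, $k$ free | in P | NP-complete |
| Finite rule set, any fixed $k\ge1$ | $\exists\mathbb R$-complete | $\exists\mathbb R$-complete |
| Recurring rules, all horizons, $k$ free | decidable if there is no inversion | undecidable ($\Pi^0_1$-complete) |

*Table 1: The complexity of deciding whether BoxTE captures a set of rules.*

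## 2 Cross-Time Rules

We fix finite sets $\mathbf R$ of relations and $\mathbf T$ of time stamps. An *atom* $r_\tau$ abbreviates $r(x,y|\tau)$, and $r_\tau^-$ abbreviates $r(y,x|\tau)$. For atoms $a,b,c$, not necessarily distinct, a *rule* has one of the following forms, with $x,y$ universally quantified:

- *hierarchy:* $a\Rightarrow c$;
- *intersection:* $a\wedge b\Rightarrow c$;
- *mutual exclusion:* $a\wedge b\Rightarrow\bot$;
- *inversion:* $a\Leftrightarrow b^-$.

A *language* $\mathcal L$ consists of all hierarchy rules, together with all rules of any chosen subset of the other three forms. Entailment is classical. It is decidable in polynomial time by Horn propagation over the atoms and their inverses. In decision problems on finite rule sets, $\mathbf R$ and $\mathbf T$ are listed in the input.

Hierarchy and intersection rules are called *positive*, and we identify $a\Rightarrow c$ with $a\wedge a\Rightarrow c$. Given a positive rule set $\Sigma$, a set of atoms is *closed* if it contains the head of each rule whose body it contains. Thus $\Sigma$ entails $a\wedge b\Rightarrow c$ exactly when $c$ lies in the closure of $\{a,b\}$. A positive set entails no inversion or mutual exclusion rule: make all atoms true of one pair of distinct entities and false of all other pairs.

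## 3 Related Work

**Rules in static embedding models.** Gutiérrez-Basulto and Schockaert (2018) observed that bilinear models can fail on several hierarchy rules jointly. Abboud et al. (2020) made joint capture a criterion for comparing models and studied it for BoxE. Bourgaux et al. (2024) systematize such properties. The notion used here corresponds to strong faithfulness together with entailment closure in their framework. Leemhuis and Kutz (2025) derive limits of box semantics from the Helly property. Our hardness results have a different source, since they use only positive rules, which static boxes always capture.

**Rules in temporal embedding models.** The closest work is that of Messner et al. (2022), who introduce time-induced boxes and treat cross-time patterns individually. Bourgaux, Ozaki, and Pan (2021) study convex models of temporally attributed description logics. Redlich and Bosse (2026) prove that the existence of a box model of a metric-temporal knowledge base with asserted facts is NP-complete. They choose boxes independently at each time stamp of a given finite trace. Our instances contain no facts, and their difficulty comes from the dependence between time stamps.

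**Geometric constraints.** NP-hardness is familiar for betweenness (Opatrny 1979) and for intervals with length constraints (Pe'er and Shamir 1997; Krokhin, Jeavons, and Jonsson 2004). Simulating counters by constraints between consecutive time points is standard in temporal logic (Comon and Cortier 2000). Here, lengths cannot be prescribed, and *every* non-consequence must be refuted. Our main construction addresses these two difficulties. For fixed $k$, we reduce from two descendants of Mnëv's (1988) universality theorem, due to Kim, de Mesmay, and Miltzow (2024) and to Hoffmann and Merckx (2018).

## 4 A Numerical View of BoxTE

In this section, we recall BoxTE and then express the capture of positive rules through real-valued functions on atoms.

### 4.1 The model BoxTE

**Representation.** A *configuration* gives every relation $r$ two nonempty, closed, bounded boxes $\boldsymbol r^h,\boldsymbol r^t\subseteq\mathbb R^d$ and a row vector $\alpha^r\in\mathbb R^k$ of *scalars*. It gives every time stamp a matrix $K^\tau\in\mathbb R^{k\times d}$. The *region* of an atom is the product of its time-induced boxes:
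$$B(r_\tau)=(\boldsymbol r^h-\alpha^rK^\tau)\times(\boldsymbol r^t-\alpha^rK^\tau)\subseteq\mathbb R^{2d}.$$
An entity $x$ has two vectors $e_x,b_x\in\mathbb R^d$, and $r(x,y|\tau)$ is true when $(e_x+b_y,\ e_y+b_x)\in B(r_\tau)$. With $k=|\mathbf R|$ and one-hot scalars, the translations $\alpha^rK^\tau$ are arbitrary. A larger $k$ therefore adds nothing.

**Capturing.** A configuration *satisfies* a rule if the rule holds for all entity vectors. For the four forms, this means, respectively,
$$B(a)\subseteq B(c),\qquad B(a)\cap B(b)\subseteq B(c),\qquad B(a)\cap B(b)=\emptyset,$$
and that $B(a)$ is $B(b)$ with its two factors exchanged. A configuration *captures* $\Sigma\subseteq\mathcal L$ if the rules of $\mathcal L$ that it satisfies are exactly those entailed by $\Sigma$. We call $\Sigma$ *capturable* if such a configuration exists for some $d$ and $k$.

**Example 4.1.** Messner et al. illustrate cross-time rules by negotiations that lead to a signed agreement. Add a second rule, under which a later agreement leads to new negotiations:
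$$\mathsf{negotiates}_1\Rightarrow\mathsf{signs}_2,\qquad \mathsf{signs}_3\Rightarrow\mathsf{negotiates}_4 .$$
The two rules share no atom. Together, however, they force the regions of the two relations to have the same side lengths. Nested boxes with the same side lengths coincide, so both converse rules hold as well. The pair is not capturable.

### 4.2 Profiles

A real function $u$ on atoms *respects* $a\wedge b\Rightarrow c$ if $\min(u(a),u(b))\le u(c)$, and *refutes* it otherwise. A *profile* of a positive set $\Sigma$ is a pair $(u,v)$ of functions that both respect all rules of $\Sigma$, such that
$$u(r_\tau)+v(r_\tau)=w(r)\tag{1}$$
does not depend on $\tau$. We call $w(r)$ the *width* of $r$, and allow it to be negative. Intuitively, $[-v(a),u(a)]$ is one side of $B(a)$. A profile refutes a rule if $u$ does.

Given scalars $\alpha$, an *$\alpha$-profile* is a profile of the form
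$$u(r_\tau)=c_r+\langle\alpha^r,z_\tau\rangle,\qquad c_r\in\mathbb R,\ z_\tau\in\mathbb R^k.\tag{2}$$
Exchanging $u$ and $v$ preserves $\alpha$-profiles. For one-hot scalars, every profile is an $\alpha$-profile.

**Lemma 4.1.** *Let $\Sigma\subseteq\mathcal L$ be positive.*

*(a) If every positive rule of $\mathcal L$ not entailed by $\Sigma$ is refuted by an $\alpha$-profile of $\Sigma$, then a configuration with scalars $\alpha$ captures $\Sigma$.*

*(b) Let $\Sigma'$ consist of the hierarchy rules of $\Sigma$ and those intersection rules whose body does not entail every atom. If a configuration with scalars $\alpha$ captures $\Sigma$, then every positive rule of $\mathcal L$ not entailed by $\Sigma$ is refuted by an $\alpha$-profile of $\Sigma'$.*

The next lemma supplies profiles when widths can increase along the rules. We write $\mathbf 1_M$ for the indicator function of $M$, and $w(r_\tau)$ for $w(r)$.

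**Lemma 4.2.** *Let $\Sigma$ be positive and $w:\mathbf R\to\mathbb Z$. Suppose that each rule either has a body atom of smaller width than its head, or is a hierarchy rule between atoms of equal width whose converse is entailed. Then $(\mathbf 1_M,\ w-\mathbf 1_M)$ is a profile for every closed set $M$.*

Both lemmas are proved in Appendix A.

## 5 Model Properties

We now state our results, with a short account of each proof. The full proofs are in the appendix.

### 5.1 Hierarchy and mutual exclusion

Write $a\preceq b$ if a possibly empty chain of hierarchy rules of $\Sigma$ leads from $a$ to $b$. The *relation graph* has an arc $r\to s$ for every rule $r_\tau\Rightarrow s_\sigma$ of $\Sigma$. Loops count as cycles.

**Theorem 5.1.** *A set $\Sigma$ of hierarchy and mutual exclusion rules is capturable, in any language containing it, if and only if:*

1. *there is no atom $a$ and rule $p\wedge q\Rightarrow\bot$ of $\Sigma$ with $a\preceq p$ and $a\preceq q$; and*
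2. *$b\preceq a$ holds for every rule $a\Rightarrow b$ of $\Sigma$ whose arc lies on a directed cycle of the relation graph.*

Apart from contradictory atoms, the obstruction of Example 4.1 is thus the only one. Its simplest instance is irreversibility: BoxTE cannot enforce $r_1\Rightarrow r_2$ without also enforcing $r_2\Rightarrow r_1$.

### 5.2 Arbitrary rule sets

**Theorem 5.2.** *Deciding whether $\Sigma\subseteq\mathcal L$ is capturable is in P if $\mathcal L$ omits intersection. Otherwise it is NP-complete, already for positive rules over four relations.*

The upper bounds use linear programming. For hardness, we encode a system of numerical constraints by rules that impose those constraints only at particular widths. A small *switch* has one non-consequence whose refutation forces these widths. Other widths are used to refute the non-consequences outside the switch.

### 5.3 The number of time embeddings

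Facts never require $k>1$, but rules can require the largest meaningful value of $k$.

**Example 5.1.** Take relations $r^1,\dots,r^m$ and time stamps $0,\dots,m$. For all $i\ne j$ in $\{1,\dots,m\}$, include $r^i_{j-1}\Rightarrow r^i_j$ and its converse, so that $r^i$ may change only at step $i$. This set is capturable by Theorem 5.1. In a capturing configuration, $\alpha^{r^i}(K^j-K^{j-1})$ is nonzero exactly when $i=j$. The scalars are therefore linearly independent, and $k\ge|\mathbf R|$ in every dimension.

Recall that $\exists\mathbb R$ is the class of problems reducible in polynomial time to the existential theory of the reals.

**Theorem 5.3.** *For every language $\mathcal L$ and every fixed $k\ge1$, deciding whether $\Sigma\subseteq\mathcal L$ is capturable with $k$ embeddings per time stamp is $\exists\mathbb R$-complete.*

For $k=1$, equation (2) turns each relation into a line in the plane and each time stamp into an abscissa. Rules then prescribe how the lines meet. A lifting step handles larger $k$.

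The proof has a further consequence. The Perles configuration is a nine-element matroid that is representable over $\mathbb R$ but not over $\mathbb Q$ (Grünbaum 2003, §5.5). It yields a set of hierarchy rules on nine relations that is capturable in the hierarchy language with $k=1$, but only by using irrational parameters.

### 5.4 Recurring rules

Many rules are meant to apply at every step from some time on. A *program* $\Pi$ is a finite set of rules with time stamps in $\mathbb N$, each marked as *one-off* or *recurring*. A *horizon* is an integer $N$ at least as large as every time stamp in $\Pi$. The rule set $\Pi_N$, over $\mathbf T=\{0,\dots,N\}$, consists of the rules of $\Pi$ and all forward shifts of its recurring rules that fit within $\mathbf T$.

**Theorem 5.4.** *Consider the problem of deciding whether $\Pi_N$ is capturable for every horizon $N$.*

*(a) For programs of hierarchy and mutual exclusion rules, the problem is decidable.*

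*(b) If $\mathcal L$ includes intersection, the problem is $\Pi^0_1$-complete, and hence undecidable. This holds for positive programs with a fixed set $\mathbf R$ and a fixed set of recurring rules, whether $k$ is free or is any fixed number at least $|\mathbf R|$.*

In the proof, $\Pi_N$ is capturable exactly when a counter machine runs for at least $N-1$ steps. The recurring rules are not recursive, and derivations with them have depth at most two. The computation is carried entirely by the positions of the boxes. Since each single horizon is decidable, it also follows that no computable function of a program bounds the first horizon at which it fails.

## 6 Summary and Outlook

We studied which sets of cross-time rules BoxTE captures. The constant size of its boxes leads to a cycle criterion for hierarchies, to NP-completeness with intersection, and to undecidability with recurring rules. Its sharing of time embeddings leads to $\exists\mathbb R$-completeness for every fixed $k$.

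Two cases for programs remain open. We do not know whether Theorem 5.4(a) extends to inversion. We also do not know whether undecidability persists when *all* rules recur, since our construction uses one-off rules to tie widths, to build the switch, and to start the machine.

## A Proofs of Lemmas 4.1 and 4.2

In each of the $2d$ coordinates of a configuration, write the side of $B(a)$ as $[-v(a),u(a)]$. These *endpoint functions* satisfy (1) and (2). A nonempty intersection $B(a)\cap B(b)$ has sides
$$\big[-\min(v(a),v(b)),\ \min(u(a),u(b))\big].$$
This gives the following observation.

$(\ast)$ If $B(a)\cap B(b)\ne\emptyset$, then $a\wedge b\Rightarrow c$ is satisfied exactly when all endpoint functions respect it.

**Proof of Lemma 4.1(a).** Choose a refuting profile for each positive non-consequence in $\mathcal L$. Give each chosen profile one dimension, in which the head and tail intervals of $a$ are both $[-v(a)-C,\ u(a)+C]$. Take $C$ so large that all these intervals contain $0$. By (1) and (2), they are realized by the relation interval $[c_r-w(r)-C,\ c_r+C]$ and the column $-z_\tau$ of $K^\tau$.

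Add one motionless dimension in which every head interval is $[0,1]$ and every tail interval is $[2,3]$. Then no inversion rule holds. All regions share a point, so no mutual exclusion rule holds. By $(\ast)$, the configuration satisfies $\Sigma$, and hence its consequences, and it violates every positive non-consequence in $\mathcal L$. ∎

**Proof of Lemma 4.1(b).** Every rule of $\Sigma'$ has a nonempty body region. This is clear for hierarchy rules. For an intersection rule, an empty body region would make $a\wedge b\Rightarrow c$ hold for all $c$, including one that is not entailed. By $(\ast)$, every coordinate therefore gives an $\alpha$-profile of $\Sigma'$.

A violated positive rule has a nonempty body region too. By $(\ast)$, some endpoint function refutes it, and we exchange $u$ and $v$ if necessary. ∎

**Proof of Lemma 4.2.** The function $\mathbf 1_M$ respects $\Sigma$ because $M$ is closed. Let $v=w-\mathbf 1_M$. If a body atom $a$ has smaller width than the head $c$, then $v(a)\le w(a)\le w(c)-1\le v(c)$. For a rule $a\Rightarrow c$ of the other kind, $M$ contains both atoms or neither, so $v(a)=v(c)$. ∎

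## B Proof of Theorem 5.1

We show that conditions 1 and 2 are necessary, and then build a configuration from them.

**Necessity.** A violation of condition 1 gives $B(a)\subseteq B(p)\cap B(q)=\emptyset$, which is impossible.

Side lengths cannot decrease along an arc of the relation graph, so they are constant on every cycle. If the arc of $a\Rightarrow b$ lies on a cycle, then $B(a)=B(b)$, and $\Sigma$ must entail $b\Rightarrow a$. By condition 1, making exactly the atoms $\{c: b\preceq c\}$ true of a pair satisfies $\Sigma$. Hence $b\preceq a$.

**Sufficiency.** Number the strongly connected components of the relation graph $1,2,\dots$ in topological order. Let $\rho(r)$ be the number of the component of $r$, and let $\Sigma_H$ be the set of hierarchy rules of $\Sigma$.

**Step 1.** By condition 2, Lemma 4.2 applies to $\Sigma_H$ with $w=\rho$. Every positive non-consequence is refuted by the indicator of the closure of its body. Lemma 4.1(a) thus gives a configuration capturing $\Sigma_H$ in the language of all four forms.

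**Step 2.** For each rule $p\wedge q\Rightarrow\bot$ of $\Sigma$, add a dimension. For $a=r_\tau$, put $W=3^{\rho(r)}$, and let the head and tail intervals of $a$ both be
$$[-1-2W,\,-1]\ \text{ if } a\preceq p,\qquad [1,\,1+2W]\ \text{ if } a\preceq q,\qquad [-W,W]\ \text{ otherwise.}$$
The cases are exclusive by condition 1, and the length depends only on $r$. These intervals are therefore realizable with one-hot scalars. Two of them are disjoint exactly when one atom is $\preceq p$ and the other is $\preceq q$.

**Step 3.** We check that every rule $a\Rightarrow b$ of $\Sigma_H$ holds in the new dimension. Within a component, $a$ and $b$ are equivalent and get the same interval. Otherwise, the parameter $W'$ of $b$ and the parameter $W$ of $a$ satisfy $W'\ge3W\ge1+2W$. If $b$ falls under one of the first two cases, then $a$ falls under the same case, and containment follows. If $b$ falls under the third case, its interval contains all three possible intervals of $a$. Thus $\Sigma$ is satisfied.

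**Step 4.** A rule not entailed by $\Sigma$ is violated after Step 1. A violated inversion stays violated. For any other such rule, the body is consistent with $\Sigma$, so the intervals of its body atoms meet in every new dimension. A violating point from Step 1 therefore extends to the new dimensions. ∎

## C Proof of Theorem 5.2

We first prove the upper bounds. Hardness follows from two lemmas, which are used again for Theorem 5.4.

### C.1 Upper bounds

Let $n=|\mathbf R||\mathbf T|$. With one-hot scalars, the dimensions of a configuration can be chosen independently. In each dimension, the $4n$ head and tail endpoints are linear in the parameters.

**Without intersection.** Capturing requires each rule of $\mathcal L$ to hold or to fail, according to whether it is entailed. These requirements are of two kinds.

- A hierarchy or inversion rule holds, or a mutual exclusion rule fails. This is a conjunction of weak linear inequalities that *every* dimension must satisfy.
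- A hierarchy or inversion rule fails, or a mutual exclusion rule holds. This asks that *some* dimension satisfy one of at most eight strict linear inequalities.

Hence $\Sigma$ is capturable exactly when each requirement of the second kind has an inequality that is feasible together with all requirements of the first kind. Polynomially many linear programs decide this.

**In general.** By $(\ast)$, the satisfied rules are determined by the truth values of $O(n^3)$ statements. Each says that in some dimension two given atoms are separated, or a given positive rule is refuted by an endpoint function, or a given inversion fails. Keeping one witnessing dimension for every true statement preserves all these truth values. Thus $d=O(n^3)$ suffices, with the scalars unchanged.

An NP algorithm guesses the order of the endpoints, including ties, in each dimension. It checks each order by linear programming and reads off the satisfied rules.

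### C.2 Encoding numerical constraints

A *system* is a finite set of constraints on real variables, of two forms:

- $\mathsf B(a,c,b)$, meaning $\min(a,b)\le c\le\max(a,b)$;
- $\mathsf U(a,b)$, meaning $|a-b|=1$.

To encode a system $S$, we use a special relation $g$ and divide the other relations into three nonempty *sorts*: point, unit, and sink. The variables of $S$ are distinct point atoms with positive time stamps. A *private* atom has a positive time stamp, is not a variable, and is used only in the group of rules that introduces it. The vocabulary may contain unused atoms. An *encoding* of $S$ consists of the following rules.

- **Ties.** Include $r_0\Rightarrow s_0$ for all relations $r,s$ of the same sort, and $g_0\Rightarrow m_0$ for one unit relation $m$.

- **Betweenness.** For each $\mathsf B(a,c,b)$, take a private sink atom $f$ and include $a\wedge b\Rightarrow f$ and $c\Rightarrow f$.

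- **Distance.** For each $\mathsf U(a,b)$, take private unit atoms $I,J,L$ and private sink atoms $f,f',f''$, and include
$$a\Rightarrow I,\quad a\Rightarrow J,\quad b\Rightarrow J,\quad b\Rightarrow L,$$
$$I\wedge J\Rightarrow f,\quad J\wedge L\Rightarrow f',\quad I\wedge L\Rightarrow f''.$$

- **Switch.** Take a private point atom $p$ and private sink atoms $y,y'$. Call $g_1,y,y'$ the *petals*. Include $p\Rightarrow x$ for each petal $x$, and $x\wedge x'\Rightarrow p$ for any two distinct petals.

Call the widths *tight* if they are $0$ on point and sink relations and $1$ on unit relations.

**Claim.** *At tight widths, values of $u$ on the variables extend to the private atoms of a constraint, with both $u$ and $v=w-u$ respecting its rules, exactly when they satisfy that constraint.*

*Proof.* For betweenness, $c\Rightarrow f$ amounts to $u(f)=u(c)$. The rule $a\wedge b\Rightarrow f$ amounts to
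$$\min(u(a),u(b))\le u(f)\le\max(u(a),u(b)).$$

For distance, view a unit atom $I$ as the interval $[u(I)-1,u(I)]$. The rule $a\Rightarrow I$ says that $u(a)$ lies in this interval. The rule $I\wedge J\Rightarrow f$ says that
$$\min(u(I),u(J))\le u(f)\le\max(u(I),u(J))-1,$$
which can be met exactly when $|u(I)-u(J)|\ge1$.

So $I,J,L$ are unit intervals with disjoint interiors, with $u(a)\in I\cap J$ and $u(b)\in J\cap L$. The intervals $I$ and $L$ must touch $J$ at opposite ends, which gives $|u(a)-u(b)|=1$. Conversely, if this equation holds, three consecutive unit intervals meet all the conditions. ∎

**Lemma C.1.** *In any language that includes intersection, an encoding $\Sigma$ of $S$ is capturable if and only if $S$ is satisfiable.*

*Proof.* Suppose that $\Sigma$ is capturable. No rule leads from positive time stamps to time $0$, so $\Sigma'=\Sigma$ in Lemma 4.1(b). The set $\{g_1\}$ is closed, so $g_1\Rightarrow p$ is not entailed. Hence some profile has $u(g_1)>u(p)$. We normalize it to tight widths.

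**Step 1.** The ties give equal widths to relations of the same sort. Adding a constant to $v$, we make the point width $0$.

**Step 2.** The rule $p\Rightarrow g_1$ gives $v(g_1)\ge v(p)$, so $w(g)>0$. The rule $g_0\Rightarrow m_0$ gives $w(m)\ge w(g)$. Scaling the profile by a positive factor, we make the unit width $1$.

**Step 3.** Since $u(g_1)>u(p)$, the rules $g_1\wedge y\Rightarrow p$ and $p\Rightarrow y$ give $u(y)=u(p)$. Likewise $u(y')=u(p)$. The rules on $p,y,y'$ also give $\min(v(y),v(y'))=v(p)$. One of $y,y'$ thus has the width of $p$, and the sink width is $0$.

By the claim, $u$ satisfies $S$.

Conversely, suppose that $S$ is satisfiable. Let $Z=\{p,g_1,y,y'\}$, and let $Y$ contain all other atoms. Every rule lies within one of these two blocks. We can therefore *raise* a block in any profile, by adding a constant to $u$ and subtracting it from $v$ on that block. We use two families of profiles.

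- **Loose profiles.** Use width $0$ for $g$ and the point relations, $1$ for unit relations, and $2$ for sink relations. On $Y$, take $u=\mathbf 1_M$ and $v=w-u$ for any closed $M\subseteq Y$, which is valid by Lemma 4.2. On $Z$, take $u=2\cdot\mathbf 1_{\{y\}}$ and $v=2\cdot\mathbf 1_{\{y'\}}$, or the same with $y$ and $y'$ exchanged.

- **The tight profile.** Use tight widths, $w(g)=1$, and $v=w-u$. On $Y$, extend a solution of $S$ by the claim, and put $u=0$ on the remaining atoms, including those at time $0$. On $Z$, take $u=\mathbf 1_{\{g_1\}}$, so that $v=0$ there.

Both families respect the ties. They respect the switch because, on $Z$, each function is nonnegative and vanishes outside a single petal.

Now let $a\wedge b\Rightarrow c$ be a non-consequence, and let $M$ be the closure of $\{a,b\}$, so that $c\notin M$.

**Case 1: $c\in Y$.** Take a loose profile for $M\cap Y$ and raise $Z$ by $1$. Then $u(a),u(b)\ge1$ and $u(c)=0$.

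**Case 2: $c\in Z$.** The proper closed subsets of $Z$ are the empty set and the single petals. So $M\cap Z\subseteq\{x\}$ for some petal $x\ne c$. Take a profile with $u(x)>0$: the tight one if $x=g_1$, and a loose one otherwise. Raise $Y$ until $u$ is positive on it. Then $u(a),u(b)>0$ and $u(c)=0$.

In both cases the rule is refuted, so $\Sigma$ is capturable by Lemma 4.1(a). ∎

Systems are invariant under translations and reflections of $\mathbb R$. If a system contains $\mathsf U(o,e)$, we may therefore assume $o=0$ and $e=1$.

**Lemma C.2.** *Given variables $o=0$ and $e=1$, any disjunction of conjunctions of inequalities $a\le b$ can be expressed by a system of linear size with auxiliary variables. The same holds for the equation $b=a+1$.*

*Proof.* Let $\mathsf P(a,b;a',b')$ be the system
$$\mathsf B(\ell,a,h),\quad \mathsf B(a,b,h),\quad \mathsf B(\ell,a',h),\quad \mathsf B(a',b',h),$$
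with fresh variables $\ell,h$. If $\ell\le h$, it forces $a\le b$ and $a'\le b'$. If $\ell\ge h$, it forces both reverse inequalities. In either situation, taking $\ell,h$ to be the extreme values among $a,b,a',b'$, in the appropriate order, satisfies it. So $\mathsf P$ expresses $(b-a)(b'-a')\ge0$.

For disjuncts $D_1,\dots,D_j$, put $q_0=o$ and $q_j=e$, with fresh variables $q_1,\dots,q_{j-1}$. Impose $\mathsf P(q_{i-1},q_i;a,b)$ for every inequality $a\le b$ of $D_i$. In any solution, some $i$ has $q_{i-1}<q_i$, and then $D_i$ holds. Conversely, if $D_i$ holds, set the $q$'s before position $i$ to $0$ and the others to $1$.

Finally, $b=a+1$ is the conjunction of $\mathsf U(a,b)$ and $a\le b$. ∎

### C.3 NP-hardness

Given a 3-CNF formula, impose $\mathsf U(o,e)$. Read a literal $x$ as $e\le x$ and a literal $\neg x$ as $x\le o$, and express each clause by Lemma C.2. The resulting system is satisfiable exactly when the formula is. Encode it with $g$ and one relation of each sort, using linearly many time stamps. Lemma C.1 completes the proof. ∎

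## D Proof of Theorem 5.3

By Appendix C.1, dimension $O(n^3)$ suffices without changing $k$. The satisfaction of a rule is a Boolean combination of polynomially many quadratic inequalities in the parameters. This gives membership in $\exists\mathbb R$.

For hardness, we give two reductions for $k=1$ and then lift them. Both produce positive rule sets, and in their yes-instances the hypothesis of Lemma 4.1(a) holds.

### D.1 Languages without intersection

Deciding whether a rank-3 matroid, given by its independent sets, is representable over $\mathbb R$ is $\exists\mathbb R$-complete (Kim, de Mesmay, and Miltzow 2024). We may delete loops and parallel copies. Let $\mathbf R$ be the ground set and $\mathbf T$ the set of rank-2 flats.

Any two elements lie in exactly one such flat, and for $r\ne s$ some flat contains $r$ but not $s$. By projective duality, the matroid is thus representable exactly when the real projective plane has lines $\ell_r$ and points $p_\tau$ with
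$$p_\tau\in\ell_r\iff r\in\tau.\tag{3}$$
Let $\Sigma$ consist of the rules $r_\tau\Rightarrow s_\tau$ for $r,s\in\tau$. Entailment between atoms is then an equivalence relation.

**From lines to profiles.** Suppose that (3) holds. After a generic projective transformation, the lines are $y=c_r+\alpha^rx$, and the points have distinct abscissae $z_\tau$. Put $u(r_\tau)=c_r+\alpha^rz_\tau$. Two lines meet only at the point of their common flat. So for $r\ne s$, we have $u(r_\tau)=u(s_\tau)$ exactly when $r,s\in\tau$.

Adding one large constant to all $\alpha^r$ preserves this property and separates atoms with different time stamps. The $\alpha$-profiles $(u,-u)$ and $(-u,u)$ then refute all hierarchy rules that are not entailed.

**From a configuration to lines.** Suppose that $\Sigma$ is captured with $k=1$. By Lemma 4.1(b), any two inequivalent atoms are separated by a function of the form (2) that is constant on equivalence classes. For fixed $\alpha$, such functions form a vector space. A generic linear combination $u(r_\tau)=c_r+\alpha^rz_\tau$ therefore separates all inequivalent atoms at once.

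Let $y_\tau$ be the common value of $u(r_\tau)$ for $r\in\tau$. The lines $y=c_r+\alpha^rx$ and the points $(z_\tau,y_\tau)$ satisfy (3). If the configuration is rational, the combination can be chosen rational. This proves the statement about the Perles configuration in Section 5.3.

### D.2 Languages with intersection

A *simple allowable sequence* is a sequence $\pi_1,\dots,\pi_m$ of linear orders of a set $\mathbf R$ in which consecutive orders differ by one adjacent swap and every pair is swapped exactly once. It is *realizable* if it arises by projecting a planar point set onto a line that rotates through half a turn. Deciding realizability is $\exists\mathbb R$-complete (Hoffmann and Merckx 2018, Theorem 6).

Writing the points as $(\alpha^r,c_r)$ and the directions as $(z,1)$, realizability takes the following form:
$$\text{there are } z_1<\dots<z_m \text{ such that the numbers } c_r+\alpha^rz_t \text{ increase strictly along } \pi_t \text{ for each } t.\tag{4}$$
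No further swaps can occur under (4), since two distinct lines cross at most once.

Use time stamps $0,\dots,m+2$, with $\pi_0=\pi_1$ and $\pi_{m+1}=\pi_{m+2}=\pi_m$. Order the atoms first by time stamp and then by $\pi_t$. Let $\Sigma$ consist of all rules $a\wedge b\Rightarrow c$ with $a<c<b$. Its closed sets are the intervals of this order.

**From a realization to profiles.** Given (4), choose $z_0<z_1$ and $z_m<z_{m+1}<z_{m+2}$, and add one large constant to all $\alpha^r$. Then $u(r_t)=c_r+\alpha^rz_t$ increases strictly along the order of atoms. The profiles $(u,-u)$ and $(-u,u)$ refute all positive non-consequences.

**From a configuration to a realization.** Suppose that $\Sigma$ is captured with $k=1$. The set $\Sigma'$ of Lemma 4.1(b) contains every rule of $\Sigma$ that avoids time $m+2$. Call an atom *inner* if its time stamp lies in $\{1,\dots,m\}$. We show that for every profile $(u,v)$ of $\Sigma'$, the function $u$ is monotone on the inner atoms.

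Let $p<x<q$ be inner, with $x=r_t$. We have $u(x)\ge\min(u(p),u(q))$. Suppose that $u(x)>\max(u(p),u(q))$. The rules $r_0\wedge x\Rightarrow p$ and $x\wedge r_{m+1}\Rightarrow q$ then give
$$u(r_0)\le u(p)<u(x),\qquad u(r_{m+1})\le u(q)<u(x).$$
By (1), $v(x)$ is smaller than both $v(r_0)$ and $v(r_{m+1})$. This contradicts the rule $r_0\wedge r_{m+1}\Rightarrow x$. So $u(x)$ always lies between $u(p)$ and $u(q)$, which gives monotonicity.

For each pair $a<b$ of inner atoms, take an $\alpha$-profile refuting $b\Rightarrow a$. Its function $u$ has $u(a)<u(b)$, and so it is nondecreasing on the inner atoms. The sum of these functions has the form $c_r+\alpha^rz_t$ and is strictly increasing on the inner atoms. In particular, $z_1,\dots,z_m$ is strictly monotone. Negating both $\alpha$ and $z$ if necessary, we obtain (4).

### D.3 From $k$ to $k+1$

Let $\Sigma$ be positive, and call one of its time stamps $0$. Add a relation $s$ and a time stamp $*$. Form $\Sigma^+$ by adding hierarchy rules that make $r_*$ equivalent to $r_0$ for each old relation $r$, and $s_\tau$ equivalent to $s_0$ for each old time stamp $\tau$. The consequences over the old vocabulary are unchanged.

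Suppose that $\Sigma^+$ is captured with $k+1$ embeddings. The restriction to the old vocabulary captures $\Sigma$. Since $s_*\Rightarrow s_0$ fails, $K^*-K^0$ has a nonzero column. Every old $\alpha^r$ is orthogonal to this column, because $B(r_*)=B(r_0)$. We can thus write $\alpha^r=\beta^rQ$ for all old $r$, with $\beta^r\in\mathbb R^k$ and a single $k\times(k+1)$ matrix $Q$. The scalars $\beta^r$ and the matrices $QK^\tau$ capture $\Sigma$ with $k$ embeddings.

Conversely, suppose that the hypothesis of Lemma 4.1(a) holds for $\Sigma$ with scalars in $\mathbb R^k$. Append a zero to each $\alpha^r$, and put $\alpha^s=(0,\dots,0,1)$. Every old $\alpha$-profile extends to $\Sigma^+$ with $u(r_*)=u(r_0)$, with $w(s)=0$, and with arbitrary values of $u(s_0)$ and $u(s_*)$. Consider a positive non-consequence of $\Sigma^+$ in $\mathcal L$.

**Case 1: its head is an $s$-atom.** Extend the zero profile by $-1$ on the equivalence class of the head and by $0$ on the other $s$-atoms. No body atom lies in that class, so the rule is refuted.

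**Case 2: its head belongs to an old relation.** Delete the $s$-atoms from the body, and replace each $r_*$ by $r_0$. Take an old profile refuting the resulting rule, or the zero profile if the body is empty. Extending it by large values on the $s$-atoms refutes the original rule.

The hypothesis of Lemma 4.1(a) thus holds for $\Sigma^+$ with $k+1$ embeddings. Iterating this step gives hardness for every fixed $k$. ∎

## E Proof of Theorem 5.4

### E.1 Decidability for hierarchy and mutual exclusion

The relation graph of $\Pi_N$ does not depend on $N$. A set of atoms is an $\mathbf R$-indexed tuple of subsets of $\{0,\dots,N\}$, and closure under the hierarchy rules of $\Pi_N$ is expressible with the successor relation. Hence $\preceq$ is definable in monadic second-order logic, uniformly in $N$. So are both conditions of Theorem 5.1. Validity of monadic second-order sentences over finite linear orders is decidable (Büchi 1960), which proves (a). ∎

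### E.2 Undecidability with intersection

Membership in $\Pi^0_1$ follows from Theorem 5.2. For hardness, fix a deterministic two-counter machine for which halting from the counter values $(X,0)$, given $X\in\mathbb N$, is $\Sigma^0_1$-complete (Minsky 1967). It has instructions $1,\dots,h$ and starts at instruction $1$. A non-halting instruction either increments a counter and jumps, or branches on whether a counter is zero and decrements it if it is not.

We use point relations $\nu^0,\dots,\nu^h$ for the constants $0,\dots,h$, a point relation $\mathit{st}$ for the current instruction, and point relations $\xi,\eta$ for the counters.

**Step 1: the initial system.** The system $S_0$ contains $\mathsf U(\nu^0_1,\nu^1_1)$. With $o=\nu^0_1$ and $e=\nu^1_1$, it uses Lemma C.2 and chains of successors to express
$$\nu^j_1=j\quad(0\le j\le h),\qquad \mathit{st}_1=1,\qquad \xi_1=X,\qquad \eta_1=0.$$

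**Step 2: the step systems.** For $t\ge1$, the system $S_t$ copies the constants by the constraints $\mathsf B(\nu^j_t,\nu^j_{t+1},\nu^j_t)$. With $o=\nu^0_t$ and $e=\nu^1_t$, it uses Lemma C.2 to define auxiliary variables equal to $\xi_t\pm1$ and $\eta_t\pm1$.

It also expresses a disjunction with one disjunct for each branch of each non-halting instruction. For example, the branch of instruction $i$ that decrements the first counter and jumps to $j$ is
$$\mathit{st}_t=\nu^i_t\ \wedge\ \nu^1_t\le\xi_t\ \wedge\ \xi_{t+1}=\xi_t-1\ \wedge\ \eta_{t+1}=\eta_t\ \wedge\ \mathit{st}_{t+1}=\nu^j_t,$$
where each equality stands for two inequalities. The zero branch uses $\xi_t=\nu^0_t$ and $\xi_{t+1}=\xi_t$. An increment has no test and uses $\xi_{t+1}=\xi_t+1$. The second counter is treated in the same way.

Normalize $\nu^0_1=0$ and $\nu^1_1=1$. By induction on $t$, any solution of $S_0\cup\dots\cup S_{N-1}$ records at time $t\le N$ the machine configuration after $t-1$ steps. Conversely, a run of $N-1$ steps gives a solution, since different systems have disjoint auxiliary variables. The union is therefore satisfiable exactly when the machine makes at least $N-1$ steps.

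**Step 3: the recurring rules.** Give each auxiliary variable and each private atom of $S_t$, for $t\ge1$, its own relation of the required sort. Use the same relation for all $t$, with time stamp $t+1$. The rules encoding the constraints of $S_t$ are then those for $S_1$, shifted by $t-1$. Declare the rules for $S_1$ recurring.

Each rule for $S_t$ has a private head at time $t+1$ and mentions no later time. So all rules for $S_t$ fit within horizon $N$ if $t\le N-1$, and none does otherwise.

**Step 4: the one-off rules.** Take three further relations, one of each sort. Place on them the auxiliary variables and private atoms of $S_0$, and the private atoms of the switch, at distinct positive time stamps. Declare the rules for $S_0$, the ties, and the switch one-off.

The resulting program $\Pi$ is computable from $X$, and neither $\mathbf R$ nor the recurring rules depend on $X$. For every horizon $N$, the set $\Pi_N$ is an encoding of $S_0\cup\dots\cup S_{N-1}$. By Lemma C.1, it is capturable exactly when the machine makes at least $N-1$ steps, and then any $k\ge|\mathbf R|$ suffices. Hence $\Pi_N$ is capturable for every horizon if and only if the machine does not halt from $(X,0)$. ∎
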